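# $H_\infty$ Error Bounds Along Regularization Paths for Hankel Nuclear Norm Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Model reduction by Hankel nuclear norm minimization constrains the $H_2$ error and leaves the worst-case error unspecified. We show that the $H_\infty$ error is nevertheless at most twice the drop in the sum of the Hankel singular values. This is a counterpart of the balanced truncation bound, with the same sharp constant. It holds for multivariable systems, and for every method that trades the $H_2$ error against a nondecreasing function of the Hankel singular values, including $H_2$-optimal order reduction. For the scalar problem with a finite Hankel matrix, we prove the nuclear norm bound for the stronger $\ell_1$ error, with a constant independent of the matrix size.

## 1. Introduction

Low-order models are needed in control, filter design and system identification. The order of a linear system is the rank of its Hankel matrix, and a standard convex substitute for the rank is the nuclear norm [1]. Given an impulse response $g_o\in\mathbb R^n$, $n=2p-1$, Blomberg, Rojas and Wahlberg [2, 3] study

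$$
\underset{g}{\text{minimize}}\ \ \|\mathcal H_p(g)\|_*\qquad\text{subject to}\quad \|g-g_o\|_2\le\lambda, \tag{1}
$$

where $\mathcal H_p(g)=(g_{i+j})_{0\le i,j<p}$. This is the finite version of the problem

$$
\underset{g}{\text{minimize}}\ \ \|\mathcal H(g)\|_*\qquad\text{subject to}\quad \|g-g_o\|_2\le\lambda \tag{2}
$$

for the Hankel operator $\mathcal H(g)=(g_{i+j})_{i,j\ge0}$, whose singular values $\sigma_i(g)$ are the Hankel singular values of the system.

The algorithms in [3] follow the solution $g_\lambda$ as $\lambda$ varies, with guarantees on the cost and on the singular values. The $H_\infty$ criterion is set aside there. Robust control requires it, but the constraint only gives the bound $\sqrt n\,\lambda$ in (1), and no bound in (2). We ask whether the *cost*, which these algorithms already track, controls the $H_\infty$ error.

The model for such a guarantee is balanced truncation to order $r$, whose $H_\infty$ error is at most $2\sum_{i>r}\sigma_i(g_o)$ [4, 5]. See [6] for discrete time and [7] for nuclear Hankel operators. Those proofs use the explicit form of the reduced model, which is not available for (1) or (2). For nuclear norm and related regularizers there are statistical estimation bounds [8, 9], and $H_\infty$ errors have been compared numerically in [10]. We know of no analogue of the balanced truncation bound.

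This paper gives two results. The first is that the solution of (2) satisfies

$$
\|g_o-g_\lambda\|_{H_\infty}\le 2\sum_i\big(\sigma_i(g_o)-\sigma_i(g_\lambda)\big). \tag{3}
$$

The same holds with any other monotone penalty on the singular values, convex or not (Theorem 2.1). The second is a bound of the same form for (1), with an absolute constant (Theorem 3.1). Neither follows by bounding the nuclear norm of the error, which can exceed the right side of (3) by an arbitrarily large factor (Section 4.3).

## 2. Error bound for problem (2)

In this section a *system* is a sequence $g=(g_k)_{k\ge0}$ of real matrices of a fixed size, with $\|g\|_2^2=\sum_k\|g_k\|_F^2<\infty$. Its order is the rank of $\mathcal H(g)$. Put

$$
\hat g(z)=\sum_k g_kz^k,\qquad \sigma_i(g)=\sup_p\sigma_i(\mathcal H_p(g)),\qquad N(g)=\sum_i\sigma_i(g).
$$

We measure errors in the norm

$$
\nu(g)=\sup_{|z|<1}\tfrac12\big(\|\hat g(z)\|_*+\|\hat g(-z)\|_*\big),
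$$

which satisfies $\|g\|_{H_\infty}\le2\nu(g)$. If $g$ is absolutely summable, the supremum equals the maximum over $|z|=1$.

The functions $\sigma_i$, $N$ and $\nu$ are weakly lower semicontinuous, being suprema of weakly continuous functions. The adjoint $\mathcal H^*$ sums block anti-diagonals. We write $S$ for the forward shift, so that $S^T\mathcal H(g)=\mathcal H(g)S$.

### 2.1. Efficient approximations

We call $g$ *efficient* for $g_o$ if

$$
\sigma_i(h)\le\sigma_i(g)\ \text{ for all } i\quad\Longrightarrow\quad\|g_o-h\|_2\ge\|g_o-g\|_2 .
$$

It is *locally efficient* if this holds for all $h$ in an $\ell_2$ neighbourhood of $g$.

Solutions of (2) are efficient. Indeed, if $h$ violated the implication, then $g\neq0$, and $(1-\delta)h$ would be feasible with a smaller cost for small $\delta>0$.

Also, let $\varphi$ be nondecreasing in each argument, possibly with the value $+\infty$. Every minimizer of $\|g-g_o\|_2^2+\varphi(\sigma_1(g),\sigma_2(g),\dots)$ with finite cost is efficient, and local minimizers are locally efficient. This covers Schatten norms, log-det penalties and order constraints.

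### 2.2. Splitting of the error

Let $g$ have finite order $r\ge1$, and let $\mathcal H(g)=U\Sigma V^T$ be a compact singular value decomposition, with columns $u_i,v_i$. Put $\mathcal O=U\Sigma^{1/2}$ and $\mathcal R=\Sigma^{1/2}V^T$. The balanced realization $g_k=CA^kB$ is given by

$$
S^T\mathcal O=\mathcal OA,\qquad \mathcal RS=A\mathcal R,\qquad C=\mathcal O_0,\qquad B=\mathcal R_0, \tag{4}
$$

where subscripts denote blocks. The eigenvalues of $A$ lie in the open unit disc, so $u_i$ and $v_i$ decay exponentially.

The orthogonal complements of $\operatorname{ran}U$ and $\operatorname{ran}V$ are $S$-invariant and have finite codimension. By the Beurling–Lax theorem, they are the ranges of the isometries $T_\Phi,T_\Psi$ of multiplication by square rational inner functions $\Phi,\Psi$ with real coefficients. Define an isometry $M$ on systems by $\widehat{Mw}=\Phi\hat w\Psi^T$. Comparing entries gives

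$$
\mathcal H(M^*x)=T_\Phi^T\,\mathcal H(x)\,T_\Psi. \tag{5}
$$

Let $\mathcal T=\ker M^*$. It has the following properties.

- The range of $M$ contains all multiples of the finite Blaschke product $\det\Phi\det\Psi$. Hence $\mathcal T$ is finite-dimensional and consists of systems of finite order.
- By (5), $g\in\mathcal T$.
- If $u\in\operatorname{ran}U$ and $v\in\operatorname{ran}V$, then $\mathcal H^*(uv^T)\in\mathcal T$. Its transform is $\hat u\hat v^T$, and on the unit circle both factors of $(\Phi^*\hat u)(\Psi^*\hat v)^T$ contain only negative powers of $z$.

In particular, $\mathcal T$ contains

$$
h_i:=\mathcal H^*(u_iv_i^T)\qquad\text{and}\qquad a_0:=\mathcal H^*(UV^T)=\sum_i h_i .
$$

Here $a_0$ is the subgradient with $W=0$ used in [3]. The next lemma shows that $\mathcal T$ consists of tangent directions, as is familiar from $H_2$-optimal reduction [11].

**Lemma 2.1.** *For each $\xi\in\mathcal T$ there are systems $g(t)$ of order at most $r$ such that $N(g(t)-g-t\xi)=O(t^2)$ as $t\to0$.*

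*Proof.* By (5) we can write $\mathcal H(\xi)=\mathcal O'\mathcal R+\mathcal O\mathcal R'$. The Hankel property and (4) give

$$
(S^T\mathcal O'-\mathcal O'A)\mathcal R=\mathcal O(\mathcal R'S-A\mathcal R').
$$

Since $\mathcal R$ is onto, $S^T\mathcal O'=\mathcal O'A+\mathcal OA'$ for some matrix $A'$. By induction, $\mathcal O'_k$ is the derivative of $(C+t\mathcal O_0')(A+tA')^k$ at $t=0$. Hence

$$
g_k(t)=(C+t\mathcal O'_0)(A+tA')^k(B+t\mathcal R'_0)
$$

has derivative $\mathcal O'_kB+\mathcal O_k\mathcal R'_0=\xi_k$. The remainder is $O(t^2\rho^k)$ for some $\rho<1$, which proves the claim. ∎

**Lemma 2.2.** *If $g$ is locally efficient for $g_o$, the singular vectors can be chosen so that*

$$
g_o-g=\sum_{i=1}^r\mu_ih_i+Mw,\qquad \mu_i\ge0,\qquad w=M^*g_o. \tag{6}
$$

*Proof.* Let $\mathcal S\subset\mathcal T$ be the compact set of all $\mathcal H^*(uv^T)$, where $(u,v)$ is a pair of unit singular vectors for a nonzero singular value of $\mathcal H(g)$. Since $\langle g,s\rangle\ge\sigma_r(g)>0$ on $\mathcal S$, the convex cone generated by $\mathcal S$ is closed.

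Suppose that the projection of $g_o-g$ onto $\mathcal T$ lies outside this cone. Then some $\xi\in\mathcal T$ has $\langle\xi,g_o-g\rangle>0$ and $\langle\xi,s\rangle\le0$ on $\mathcal S$. Subtracting a small multiple of $g$ from $\xi$ makes all these inequalities strict.

Take $g(t)$ from Lemma 2.1. By first-order perturbation theory, the right derivative of each $\sigma_i(g(t))$, $i\le r$, equals $u^T\mathcal H(\xi)v$ for some singular pair, so it is negative. The distance to $g_o$ also decreases, which contradicts local efficiency.

The projection is therefore $\mathcal H^*(UQV^T)$, where $Q\succeq0$ commutes with $\Sigma$. Diagonalizing $Q$ within each eigenspace of $\Sigma$ gives (6). ∎

### 2.3. Bounds on the two parts of (6)

For the second part we use a refinement of the classical inequality $\|w\|_{H_\infty}\le2N(w)$ [5].

**Lemma 2.3.** *If $N(w)<\infty$, then $w$ is absolutely summable and $\nu(w)\le N(w)$.*

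*Proof.* Every $w_k$ occurs on the block diagonal or the first block superdiagonal of $\mathcal H(w)$, so $\sum_k\|w_k\|_*\le2N(w)$.

Replacing $w_k$ by $z^kw_k$, with $|z|=1$, preserves the singular values. It thus suffices to treat $z=1$ for complex $w$. Choose contractions $X_\pm$ with $\operatorname{tr}X_\pm\hat w(\pm1)=\|\hat w(\pm1)\|_*$. The block Toeplitz operator $T$ with symbol $\cos^2(\theta/2)X_++\sin^2(\theta/2)X_-$ is a contraction. Its diagonal blocks are $(X_++X_-)/2$, and the adjacent blocks are $(X_+-X_-)/4$. Therefore

$$
\tfrac12\big(\|\hat w(1)\|_*+\|\hat w(-1)\|_*\big)=\operatorname{tr}T\mathcal H(w)\le N(w).\qquad∎
$$

The main step concerns the first part. A move in the direction $h_i$ changes the nuclear norm at least as fast as it changes the frequency response in the norm $\nu$.

**Lemma 2.4.** *For $1\le i,j\le r$,*

$$
\langle h_i,h_j\rangle=\delta_{ij}+\sum_{k\ge1}\Big((A^k)_{ij}^2+(A^k)_{ji}^2\Big). \tag{7}
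$$

*Moreover, $\nu(h_i)\le\langle a_0,h_i\rangle$.*

*Proof.* By (4),

$$
U^T(S^T)^kU=\Sigma^{1/2}A^k\Sigma^{-1/2},\qquad V^TS^kV=\Sigma^{-1/2}A^k\Sigma^{1/2}. \tag{8}
$$

Expand $\langle h_i,h_j\rangle$ and group the terms by their offset $k$ along an anti-diagonal. This gives

$$
\delta_{ij}+\sum_{k\ge1}\Big[\big(u_i^T(S^T)^ku_j\big)\big(v_i^TS^kv_j\big)+\big(u_j^T(S^T)^ku_i\big)\big(v_j^TS^kv_i\big)\Big].
$$

The singular values cancel when (8) is inserted, and (7) follows.

The diagonal entries of (8) show that $u_i$ and $v_i$ have the same autocorrelation $(A^k)_{ii}$. At the point $z$ of the unit circle with argument $\theta$, we thus have

$$
\|\hat h_i(z)\|_*=|\hat u_i(z)|\,|\hat v_i(z)|=1+2\sum_{k\ge1}(A^k)_{ii}\cos k\theta .
$$

Averaging over $\pm z$ removes the odd powers of $A$. For the even powers,

$$
2|(A^{2k})_{ii}|=2\Big|\sum_j(A^k)_{ij}(A^k)_{ji}\Big|\le\sum_j\Big((A^k)_{ij}^2+(A^k)_{ji}^2\Big).
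$$

By (7), $\nu(h_i)\le\sum_j\langle h_i,h_j\rangle=\langle a_0,h_i\rangle$. ∎

### 2.4. Bound on the total error

**Theorem 2.1.** *Let $N(g_o)<\infty$. Let $g$ be efficient for $g_o$, or locally efficient and of finite order. Then*

$$
\nu(g_o-g)+N(g)\le N(g_o). \tag{9}
$$

*In particular,*

$$
\|g_o-g\|_{H_\infty}\le2\sum_i\big(\sigma_i(g_o)-\sigma_i(g)\big).
$$

*Proof.* For $g=0$ this is Lemma 2.3. Let $g$ have finite order $r\ge1$. The operators $(U\ \ T_\Phi)$ and $(V\ \ T_\Psi)$ are unitary, and the nuclear norm of a block operator is at least the sum of those of its diagonal blocks. Using (5) and (6),

$$
\begin{aligned}
N(g_o)&\ge\operatorname{tr}U^T\mathcal H(g_o)V+\|T_\Phi^T\mathcal H(g_o)T_\Psi\|_*\\
&=N(g)+\langle a_0,g_o-g\rangle+N(w)\\
&=N(g)+\sum_i\mu_i\langle a_0,h_i\rangle+N(w).
\end{aligned}
$$

Since $\Phi$ and $\Psi$ are unitary on the circle, $\nu(Mw)=\nu(w)$. Lemmas 2.3 and 2.4 now give

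$$
N(g_o)-N(g)\ge\sum_i\mu_i\nu(h_i)+\nu(Mw)\ge\nu(g_o-g).
$$

The passage to infinite order is in the Appendix. ∎

**Remark 2.1.** Suppose that a minimal realization of $g$ is merely a stationary point of $\|g_o-g\|_2^2$. By Lemma 2.1, $g_o-g\perp\mathcal T$, so (6) holds with all $\mu_i=0$. Thus (9) holds at every such stationary point of $H_2$ model reduction, including saddle points.

## 3. Error bound for problem (1)

We return to scalar systems and finite matrices. Write $N_p(g)=\|\mathcal H_p(g)\|_*$, and let $J(\lambda)=N_p(g_\lambda)$ be the optimal cost of (1).

Let $P$ be the projection onto the range of the symmetric matrix $\mathcal H_p(g)$, and let $Y=\operatorname{sgn}\mathcal H_p(g)$. The subdifferential is [12]

$$
\partial N_p(g)=\{\mathcal H_p^*(Y+W):\ PW=WP=0,\ \|W\|\le1\}. \tag{10}
$$

The identity $S^T\mathcal H=\mathcal HS$ fails for finite matrices, and so does (7). We use instead that a subgradient of small norm confines the singular vectors to the two ends of the horizon.

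**Lemma 3.1.** *There are absolute constants $c_1,c_2$ with the following property. Let $g\ne0$, $a\in\partial N_p(g)$, $s=\|a\|_2$ and $m=\lceil c_1s^2\rceil$. Then $s\ge1$. If $p>2m$, and $D$ projects onto the coordinates $m,\dots,p-1-m$, then*

$$
\|\mathcal H_p^*(Y)\|_2\le c_2s,\qquad \|DP\|_*\le\tfrac18 .
$$

*Proof.* See the Appendix. ∎

**Theorem 3.1.** *There is an absolute constant $c$ such that, for all $p$, $g_o$ and $\lambda$, the solution of (1) satisfies*

$$
\|g_o-g_\lambda\|_{H_\infty}\le\|g_o-g_\lambda\|_1\le c\,\big(J(0)-J(\lambda)\big). \tag{11}
$$

*Proof.* Put $e=g_o-g_\lambda$, $E=\mathcal H_p(e)$ and $\Delta=J(0)-J(\lambda)$. The absolute values on any one diagonal of a matrix sum to at most its nuclear norm. This settles the case $g_\lambda=0$, and the case $\lambda=0$ is trivial.

Otherwise $\|e\|_2=\lambda$, and some $a\in\partial N_p(g_\lambda)$ is a positive multiple of $e$ [3, Lemma 2.3]. In the notation of Lemma 3.1,

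$$
\Delta\ge\langle a,e\rangle=s\lambda .
$$

Hence any $4m$ entries of $e$ have absolute sum at most $2\sqrt m\,\lambda=O(\Delta)$. This proves (11) if $p\le2m$.

Let $p>2m$. Maximizing the subgradient inequality over $W$ in (10) gives

$$
\|(I-P)E(I-P)\|_*\le\Delta-\langle\mathcal H_p^*(Y),e\rangle\le(1+c_2)\Delta .
$$

Since $\|E\|\le\|e\|_1$, it follows that

$$
\|DED\|_*\le(1+c_2)\Delta+2\|DP\|_*\|E\|\le(1+c_2)\Delta+\tfrac14\|e\|_1 .
$$

The diagonal and first superdiagonal of $DED$ contain all but $4m$ entries of $e$. Therefore

$$
\|e\|_1\le O(\Delta)+2\|DED\|_*\le O(\Delta)+\tfrac12\|e\|_1,
$$

which proves (11). ∎

## 4. Consequences and examples

### 4.1. Bounds that do not require the solution

On the interval following a grid point $\lambda^\star$, Algorithm 1 of [3] certifies that $J(\lambda^\star)-J(\lambda)\le\varepsilon$. By (11), every exact solution on that interval satisfies

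$$
\|g_o-g_\lambda\|_1\le c\,\big(J(0)-J(\lambda^\star)+\varepsilon\big).
$$

There is also a bound in terms of the data alone. Let $g_o$ have finite order, and let $U_k,V_k$ contain the first $k$ singular vectors of $\mathcal H(g_o)$. Then

$$
N(g)\ge\operatorname{tr}U_k^T\mathcal H(g)V_k=\sum_{i\le k}\sigma_i(g_o)-\langle\mathcal H^*(U_kV_k^T),g_o-g\rangle .
$$

Every efficient $g$ with $\|g_o-g\|_2\le\lambda$ therefore satisfies

$$
\|g_o-g\|_{H_\infty}\le2\min_k\Big(\sum_{i>k}\sigma_i(g_o)+\lambda\|\mathcal H^*(U_kV_k^T)\|_2\Big).
$$

### 4.2. Sharpness

Take $g_o=(\rho^k)_{k\ge0}$, $0<\rho<1$, and $\lambda=\|g_o\|_2$. Then $g_\lambda=0$, and the $H_\infty$ error is $1+\rho$ times the drop in $N$. So the constant 2 in (3) cannot be lowered.

The stronger inequality (9) is an equality along the entire path for relaxation systems, that is, systems with $\mathcal H(g_o)\succeq0$.

**Corollary 4.1.** *In Theorem 2.1, if $\mathcal H(g_o)\succeq0$, then $\mathcal H(g)\succeq0$ and equality holds in (9).*

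*Proof.* With $e=g_o-g$,

$$
N(g_o)-N(g)\ge\nu(e)\ge\tfrac12\operatorname{tr}\big(\hat e(1)+\hat e(-1)\big)=N(g_o)-\operatorname{tr}\mathcal H(g)\ge N(g_o)-N(g).
$$

All terms are thus equal, and $\operatorname{tr}\mathcal H(g)=N(g)$ forces $\mathcal H(g)\succeq0$. ∎

Related facts are known for scalar symmetric systems in continuous time, both for balanced truncation (see [13]) and for $H_2$ reduction [14].

### 4.3. The nuclear norm of the error is not controlled

Without the Hankel structure, singular value thresholding gives an error whose nuclear norm equals the drop in cost. If this held here up to a constant, Lemma 2.3 alone would give a bound like (3).

**Proposition 4.1.** *For scalar instances of (2), the ratio $N(g_o-g_\lambda)/(N(g_o)-N(g_\lambda))$ is unbounded.*

*Proof.* See the Appendix. ∎

## 5. Conclusion

The cost along the nuclear norm regularization path certifies the $H_\infty$ error of the reduced model. For the Hankel operator, the constant is 2, it is sharp, and it holds for every optimal trade-off between the $H_2$ error and the Hankel singular values.

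For finite matrices we have treated scalar systems and the nuclear norm, and the constant from our proof is large. Whether the $H_\infty$ bound in (11) holds with $c=2$ remains open.

## 6. Appendix

### Proof of Theorem 2.1 for infinite order

Let $\mathcal K=\{h:\sigma_i(h)\le\sigma_i(g)\text{ for all }i\}$, and let $\mathcal K_r$ be its subset of systems of order at most $r$. These sets are weakly closed.

We first show that $g$ is a norm limit of finite-order members of $\mathcal K$. For $0<\rho<1$, the systems $(\rho^kg_k)$ belong to $\mathcal K$, and they tend to $g$ as $\rho\to1$. For this step we may thus assume that $H=\mathcal H(g)$ is compact, and use balanced truncation.

Let $U_r,\Sigma_r$ be the leading parts of the singular value decomposition of $H$, and let $I_0$ be the inclusion of the block with index 0. Put

$$
A_r=U_r^TS^TU_r,\qquad B_r=U_r^THI_0,\qquad C_r=I_0^TU_r .
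$$

From $SS^T+I_0I_0^T=I$ and $S^TH=HS$ we get

$$
A_r^TA_r+C_r^TC_r\preceq I,\qquad A_r\Sigma_r^2A_r^T+B_rB_r^T\preceq\Sigma_r^2 .
$$

The two Gramians are thus bounded by $I$ and $\Sigma_r^2$. So the system $(C_rA_r^kB_r)_k$ lies in $\mathcal K_r$ and has norm at most $\|B_r\|_F\le\|g\|_2$. It converges to $g$ entrywise, because $U_rU_r^T$ tends strongly to the projection onto the $S^T$-invariant space $\overline{\operatorname{ran}}\,H$. With the norm bound, this gives convergence in norm.

Now take a finitely supported $q$ and $0<\delta<1$, and put $g_\delta=(1-\delta)g_o+\delta q$. A nearest point $f_r$ to $g_\delta$ in $\mathcal K_r$ is efficient for $g_\delta$, so the finite-order case applies to it. A weak limit point $f\in\mathcal K$ of the bounded sequence $(f_r)$ then satisfies

$$
\nu(g_\delta-f)+N(f)\le N(g_\delta),\qquad \|f-g_\delta\|_2\le\|g-g_\delta\|_2 .
$$

Up to a constant independent of $h$,

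$$
\|h-g_\delta\|_2^2=(1-\delta)\|h-g_o\|_2^2+\delta\|h-q\|_2^2 .
$$

Efficiency gives $\|f-g_o\|_2\ge\|g-g_o\|_2$, and so $\|f-q\|_2\le\|g-q\|_2$. Consequently

$$
\|f-g\|_2\le2\|g-q\|_2,\qquad \nu(g_o-f)+N(f)\le N(g_o)+2\delta N(q-g_o).
$$

Let $q\to g$, choosing $\delta$ so that $\delta N(q-g_o)\to0$. Lower semicontinuity gives (9). ∎

### Two lemmas for the finite problem

From here on, systems are scalar. For $g$ of finite order, let $z_j$ be the eigenvalues of $A$. We can take

$$
\Phi=\Psi=\prod_j\frac{z-\bar z_j}{1-z_jz},
$$

and we write $T=T_\Phi$. For $g=0$ we set $a_0=0$ and $\Phi=1$. Let $\Pi_k$ be the projection onto the first $k$ coordinates.

If $g$ and $x$ have finite order, their Hankel operators act on a common finite-dimensional space. The subdifferential of the nuclear norm and (5) then give

$$
N(g+tx)=N(g)+t\big(\langle a_0,x\rangle+N(M^*x)\big)+o(t),\qquad t\downarrow0. \tag{12}
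$$

**Lemma 6.1.** *Let $\|b\|_2\le R$. Among systems of finite order, $\frac12\|g-b\|_2^2+N(g)$ has a unique minimizer $g$, which depends continuously on $b$. With $w=M^*b$, it satisfies*

$$
b-g=a_0+Mw,\qquad \|a_0\|_2^2+\|w\|_2^2\le R^2,\qquad\sum_j\frac1{1-|z_j|}\le2R^2 .
$$

*Moreover, $w=\mathcal H^*(W')$ for some contraction $W'$.*

*Proof.* By weak lower semicontinuity, there is a minimizer $g$ among systems of order at most $r$. Lemma 2.1 and (12) give $\langle b-g-a_0,\xi\rangle=0$ for all $\xi\in\mathcal T$, which is the first relation. Comparison with the zero system gives $\|b-g\|_2\le R$, which is the second.

Sum (7) over $i,j$, and use Schur's inequality $\|A^k\|_F^2\ge\sum_j|z_j|^{2k}$. This yields the third:

$$
R^2\ge\|a_0\|_2^2\ge\sum_j\frac{1+|z_j|^2}{1-|z_j|^2}\ge\frac12\sum_j\frac1{1-|z_j|}.
$$

In particular, the order of $g$ is bounded independently of $r$. For large $r$, $g$ is therefore a minimizer over the vector space of all finite-order systems. Strong convexity gives uniqueness and nonexpansive dependence on $b$.

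Finally, (12) with $x=Mq$ gives $\langle w,q\rangle\le N(q)$ for every finitely supported $q$. By the Hahn–Banach theorem, $\mathcal H(q)\mapsto\langle w,q\rangle$ extends to a functional of norm at most one on the trace class. That functional is represented by the required $W'$. ∎

**Lemma 6.2.** *For this minimizer, and all integers $L\ge80R^2$ and $k\ge1$,*

$$
\|(I-\Pi_L)U\|_*\le32R^2/L,\qquad \|(I-\Pi_{k+L})T\,\Pi_k\|_F\le32R^2/L .
$$

*Proof.* Order the $z_j$ so that $\delta_j=1-|z_j|$ is nonincreasing. The Takenaka–Malmquist functions

$$
\phi_j(z)=\frac{\sqrt{1-|z_j|^2}}{1-z_jz}\prod_{i<j}\frac{z-\bar z_i}{1-z_iz} \tag{13}
$$

form an orthonormal basis of the complexified range of $U$.

On the circle $|z|=1+\delta_j/2$ we have $|1-z_iz|\ge\delta_i/2$ for $i\le j$. The first factor in (13) thus has mean square at most 4 there, and

$$
\Big|\frac{z-\bar z_i}{1-z_iz}\Big|^2=1+\frac{(|z|^2-1)(1-|z_i|^2)}{|1-z_iz|^2}\le1+\frac{10\delta_j}{\delta_i}.
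$$

So $\phi_j$ has mean square at most $4\exp(20R^2\delta_j)$ on this circle. Since $|z|^2\ge\exp(\delta_j/2)$, Parseval's identity gives

$$
\|(I-\Pi_L)\phi_j\|_2\le2\exp(-L\delta_j/8)\le16/(L\delta_j).
$$

Summing over $j$ proves the first bound.

Since $UU^T=I-TT^T$, we have $(UU^T)_{ii}=\sum_{l>i}\Phi_l^2$. Column $j<k$ of $(I-\Pi_{k+L})T$ thus has squared norm $(UU^T)_{ii}$, where $i=k+L-j-1\ge L$. These squared norms sum to at most $\|(I-\Pi_L)U\|_F^2$, which proves the second bound. ∎

### Proof of Lemma 3.1

We have $s\|g\|_2\ge\langle a,g\rangle=N_p(g)\ge\|g\|_2$, so $s\ge1$. Let $p>2m$, and put

$$
R=4s,\qquad \epsilon=R^2/p\le8/c_1,\qquad L=\lfloor p/8\rfloor .
$$

We take $c_1$ large, so that $\epsilon$ is small and $L,m\ge80R^2$. The constants in $O(\cdot)$ below are absolute and independent of $c_1$. We write $X\approx X'$ when $\|X-X'\|_F=O(\epsilon)$.

The plan is to place a solution of the infinite problem at each end of the horizon, and then show that a multiple of $g$ arises in this way. Let $F$ reverse the coordinates of $\mathbb R^n$ or $\mathbb R^p$. For infinite sequences and matrices, define

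$$
[x^+,x^-]=\Pi_nx^++F\Pi_nx^-,\qquad [X^+,X^-]=\Pi_pX^+\Pi_p+F\Pi_pX^-\Pi_pF .
$$

For $b\in\mathbb R^n$ with $\|b\|_2\le R$, put $b^+=\Pi_pb$ and $b^-=\Pi_{p-1}Fb$, so that $b=[b^+,b^-]$. Let $g^\pm$ be the corresponding minimizers from Lemma 6.1. Then

$$
\Gamma(b):=[g^+,g^-]
$$

is continuous in $b$. Denote the range projection and the sign of $\mathcal H(g^\pm)$ by $P^\pm,Y^\pm$, and those of $\mathcal H_p(\Gamma(b))$ by $P_b,Y_b$.

**Step 1: the range and the sign.** We claim that

$$
\|P_b-[P^+,P^-]\|_*=O(\epsilon),\qquad Y_b\approx[Y^+,Y^-]. \tag{14}
$$

Take compact eigenvalue decompositions $\mathcal H(g^\pm)=U^\pm\Lambda^\pm(U^\pm)^T$. Then $\mathcal H_p(\Gamma(b))=Z\Lambda Z^T$, where

$$
Z=(\Pi_pU^+\ \ F\Pi_pU^-),\qquad \Lambda=\operatorname{diag}(\Lambda^+,\Lambda^-).
$$

Lemma 6.2 gives $\|Z^TZ-I\|_*=O(\epsilon)$. In the polar decomposition $Z=QK$, the matrices $K-I$, $K^{-1}-I$ and $Q-Z$ thus have nuclear norm $O(\epsilon)$. Since $P_b=QQ^T$ and $ZZ^T=[P^+,P^-]$, the first claim follows.

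For the second we use a relative perturbation argument, as in [15]. Let $x,y$ be unit eigenvectors of $\Lambda$ and $K\Lambda K$, with eigenvalues $\alpha,\beta$. Then

$$
(\alpha-\beta)\,x^Ty=\beta\,x^T(K^{-1}-I)y-\alpha\,x^T(K-I)y .
$$

If $\alpha$ and $\beta$ have opposite signs, this gives $|x^Ty|\le|x^T(K^{-1}-I)y|+|x^T(K-I)y|$. Summing squares over the two eigenbases,

$$
\|\operatorname{sgn}(K\Lambda K)-\operatorname{sgn}\Lambda\|_F\le2\|K^{-1}-I\|_F+2\|K-I\|_F .
$$

Hence $Y_b=Q\operatorname{sgn}(K\Lambda K)Q^T\approx Z(\operatorname{sgn}\Lambda)Z^T=[Y^+,Y^-]$.

**Step 2: the matrix $W$.** Fix one of the two signs and omit it from the notation. The sequence $w=M^*b=\mathcal H^*(W')$ is supported on $k<p$, since $M^*$ is upper triangular. Put

$$
X_{ij}=\max\{0,\,1-(i+j)/L\}\,W'_{ij}.
$$

This is the average of $D_zW'D_z$ over $|z|=1$ against the Fejér kernel, where $D_z=\operatorname{diag}(z^k)$. So $X$ is a contraction, and $X=\Pi_LX\Pi_L$.

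The remainder $w-\mathcal H^*(X)$ has entries $w_k\min\{1,k/L\}$. Spread each of them evenly over the positions with $i+j=k$ and $i,j<p-2L$. For $k<p$ there are at least $\min\{k+1,L\}$ such positions. The resulting matrix $X'$ therefore satisfies $\|X'\|_F^2\le R^2/L=O(\epsilon)$.

Define $W^\pm=T(X+X')T^T$ for each sign. Then

$$
\mathcal H^*(W^\pm)=M^\pm w^\pm,\qquad P^\pm W^\pm=W^\pm P^\pm=0 .
$$

By Lemma 6.2, the following hold up to $\approx$:

- $P^\pm$ and $Y^\pm$ are supported on the first $L$ rows and columns;
- $TXT^T$ is supported on the first $2L$ rows and columns;
- $W^\pm$ is supported on the first $p-L$ rows and columns.

Put $W_1=[W^+,W^-]$. Since $4L\le p$, the second statement gives $\|W_1\|\le1+O(\sqrt\epsilon)$.

The first and third statements, with (14), give $P_bW_1\approx0\approx W_1P_b$. Indeed, up to $\approx$, the products of terms from the same end vanish by orthogonality, and those from opposite ends vanish because the supports are disjoint. Thus

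$$
W_2:=(I-P_b)W_1(I-P_b)\approx W_1,\qquad\|W_2\|\le1+O(\sqrt\epsilon).
$$

**Step 3: an approximate optimality condition.** Taking the first $n$ anti-diagonal sums of a matrix is a map of norm at most $\sqrt n$, from the Frobenius norm to $\ell_2$. Since $\epsilon\sqrt n=O(R\sqrt\epsilon)$, Steps 1 and 2 give

$$
\begin{aligned}
\mathcal H_p^*(Y_b)&=[a_0^+,a_0^-]+O(R\sqrt\epsilon),\\
\mathcal H_p^*(W_2)&=[M^+w^+,M^-w^-]+O(R\sqrt\epsilon).
\end{aligned} \tag{15}
$$

By Lemma 6.1, both vectors have norm $O(R)$, and their leading terms add up to $b-\Gamma(b)$. Using $W=W_2/\max\{1,\|W_2\|\}$ in (10), we obtain

$$
\operatorname{dist}\big(b-\Gamma(b),\ \partial N_p(\Gamma(b))\big)=O(R\sqrt\epsilon)\le R/2. \tag{16}
$$

**Step 4: a fixed point.** Choose $\eta>0$ with $\eta\|g\|_2\le s$, and put $y=\eta g+a$. Then $\|y\|_2\le R/2$. On the ball $\mathcal B=\{b:\|b\|_2\le R\}$, consider the set-valued map

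$$
b\ \longmapsto\ \big(y+b-\Gamma(b)-\partial N_p(\Gamma(b))\big)\cap\mathcal B .
$$

It has a closed graph and convex values, which are nonempty by (16). By Kakutani's theorem it has a fixed point $b$, so that $y-\Gamma(b)\in\partial N_p(\Gamma(b))$.

We also have $y-\eta g=a\in\partial N_p(\eta g)$. Both $\Gamma(b)$ and $\eta g$ thus minimize the strictly convex function $\frac12\|x-y\|_2^2+N_p(x)$, and they are equal. Hence $P=P_b$ and $Y=Y_b$.

Now (15) gives $\|\mathcal H_p^*(Y)\|_2=O(s)$. Since $D$ commutes with $F$, (14) and Lemma 6.2 give

$$
\|DP\|_*\le64R^2/m+O(\epsilon)=O(1/c_1),
$$

which is at most $1/8$ for large $c_1$. ∎

### Proof of Proposition 4.1

Let $g\neq0$ have finite order. For $t>0$, put $g_o=g+ta_0$ and $\lambda=t\|a_0\|_2$. Every feasible $h$ has $N(h)\ge\langle a_0,h\rangle\ge\langle a_0,g\rangle=N(g)$, so $g$ solves (2). By (12), the ratio in question tends to $N(a_0)/\|a_0\|_2^2$ as $t\downarrow0$.

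Take $g_k=\sum_{j=1}^r\tau_j\eta^jz_j^k$, with $\eta>0$, signs $\tau_j$ and distinct $z_j\in(-1,1)$. The first $i$ terms give a Hankel operator of rank $i$, whose nonzero singular values are at least a constant times $\eta^i$. The remaining terms are $O(\eta^{i+1})$.

As $\eta\to0$, the eigenvectors of $\mathcal H(g)$ therefore tend, up to sign, to the Gram–Schmidt basis (13). By Sylvester's law of inertia, the eigenvalues have the signs $\tau_j$. Letting next all $z_j\to0$, we get

$$
\hat a_0(z)\to\sum_{j=1}^r\tau_jz^{2j-2}.
$$

Let $r$ be a power of two and take the Rudin–Shapiro signs, for which this polynomial has modulus at most $\sqrt{2r}$ on the unit circle. In the limit,

$$
\|a_0\|_2^2=r,\qquad \|\mathcal H(a_0)\|_F^2=r^2,\qquad \|\mathcal H(a_0)\|\le\sqrt{2r}.
$$

Since $\|X\|_F^2\le\|X\|\,\|X\|_*$, we obtain $N(a_0)/\|a_0\|_2^2\ge\sqrt{r/2}$, which is unbounded. ∎
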